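\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Viol}{\operatorname{Viol}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\full}{\mathrm{full}}

\title{Beyond Same-State Regret: Independent-State Guarantees\\
and a Sharp Headroom Threshold for Online Memory Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that compresses its context irreversibly must decide what to keep before it knows what it will need. For the pricing allocator \textsc{MemPrice}, Zong, Piao, Jiang and Tsung bound regret against a \emph{same-state} benchmark, which cannot use anything the allocator has discarded. They also show that regret against hindsight with its own memory can be linear. We extend their theorem to this \emph{independent-state} benchmark without changing the algorithm. Let $\alpha$ be the target occupancy and $\sigma$ the granularity of the items, both as fractions of capacity, and let $L$ be the refresh period. If $\sigma<1-\alpha$, the regret is $O(L(\sqrt T+\cE_T+\Delta_T))+\cV_T$. Here $\cE_T$ and $\Delta_T$ are the estimation error and frontier gap of the original theorem, and $\cV_T$ counts only increases in marginal utility. Thus utilities may decay adversarially at no additional charge. The threshold $1-\alpha$ is sharp. For $\alpha\ge1/2$, the coefficients of $\cV_T$, $\cE_T$ and $\Delta_T$ are optimal within factors $1$, $2$ and $6$. For utilities that can be scored once, on arrival, we give a randomized allocator whose independent-state bound has no $\sqrt T$ term and no factor $L$, and whose occupancy violation is bounded independently of $T$.
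\end{abstract}

\section{Introduction}

A language agent working over many rounds can keep only part of its history in context. \citet{zong2026} model this as online allocation. Each memory item is held at one of several levels of detail, occupancy may never exceed a capacity $B$, and average occupancy should not exceed $\alpha B$. Detail lost by compression stays lost until the next refresh, which occurs every $L$ rounds. Their allocator \textsc{MemPrice} charges a queue-based price for occupancy. Their main theorem gives $O(\sqrt T)$ cumulative occupancy violation and regret at most
\begin{equation}\label{eq:old}
c\sqrt T+2\cE_T+\Delta_T ,
\end{equation}
where $c$ is a step-size constant, $\cE_T$ is the accumulated error of the utility oracle, and $\Delta_T$ measures how far the rounds are from sharing one shadow price.

However, the benchmark in \eqref{eq:old} is confined to the allocator's own memory states. Once a valuable item is deleted, the benchmark loses it too, so the lasting cost of forgetting does not appear in the regret. The natural comparator is hindsight that manages its own memory. Against that comparator, \citet{zong2026} prove a linear lower bound and give no upper bound. This leaves open whether \eqref{eq:old} says anything about the loss relative to a well-managed memory.

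We show that it does, apart from two obstructions. The first is \emph{revival}: a detail becomes more valuable than it was earlier. This drives the known lower bound, and we account for it by an additive term. The second is a lack of \emph{headroom}: a single item can fill the space $(1-\alpha)B$ between the target and the capacity. Our contributions are as follows.
\begin{itemize}
\item We bound the regret of \textsc{MemPrice} against hindsight that may undo all compressions made in the last $D$ rounds (Theorem~\ref{thm:main}). For $D=0$ the bound is exactly \eqref{eq:old}, and for $D=L-1$ it covers independent-state hindsight. Oracle accuracy and price regularity are still needed only on the states that \textsc{MemPrice} visits. The argument converts the same-state guarantee of any other allocator in the same way.
\item We show that headroom is necessary, even with an exact oracle and no revival (Proposition~\ref{prop:threshold}). We also prove lower bounds on the three instance-dependent terms, which match the factor $L$ and the blow-up as headroom vanishes (Theorem~\ref{thm:lower}).
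\item We give an allocator, \textsc{MemRank}, that scores each item once and solves no knapsack problem. Its independent-state regret has the form \eqref{eq:old} without $c\sqrt T$, with the other two terms measured over all representations. Its violation is at most $\sigma LB$, where $\sigma B$ bounds the item sizes (Theorem~\ref{thm:rank}).
\end{itemize}

\paragraph{Relation to prior work.}
The model, the algorithm \textsc{MemPrice} and its same-state analysis are due to \citet{zong2026}. Recent work on budget pacing improves rates and benchmarks when a decision restricts later decisions only through the remaining budget \citep{stradi2025,braverman2025,braverman2026}. Those results do not compare different memory trajectories. Online knapsack with removal does model irreversible loss, but with fixed values and no constraint on average occupancy \citep{iwama2002,iwama2010}. Appendix~\ref{app:related} discusses these works and the origins of the techniques we use.

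\section{Problem Formulation}\label{sec:model}

\paragraph{Items and representations.}
All sizes are fractions of $B$, and the target is $\alpha\in(0,1)$. Rounds are grouped into windows of length $L$. One new item arrives in each round. The first round of a window also brings a \emph{carried context}, a finite set of items of total raw size at most $1$, which replaces the previous window's memory. Let $t_i$ be the arrival round of item $i$, and let $\cR_t$ be the items of the current window that have arrived by round $t$.

Each item has levels $0,\dots,J$, from deleted to raw, with sizes and utilities
\[
0=s_i^0\le\dots\le s_i^J,\qquad 0=u_{i,t}^0\le\dots\le u_{i,t}^J .
\]
An allocation $b=(b_i)_{i\in\cR_t}$ has occupancy $g(b)=\sum_i s_i^{b_i}$ and utility $U_t(b)=\sum_i u_{i,t}^{b_i}$. \citet{zong2026} take $J=4$ and treat the carried context as one item; we also let it consist of several retrieved chunks. Their notation allows sizes to depend on $t$, whereas we assume that a representation keeps its size throughout its window.

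\paragraph{Irreversible allocation.}
Let $a_t$ be the allocator's choice in round $t$. The highest level available for item $i$ is $x_{i,t}=J$ if $t=t_i$, and $x_{i,t}=a_{i,t-1}$ afterwards. For an integer $D\ge0$ put
\[
\cA_t^D=\bigl\{b:\ b_i\le x_{i,\max\{t-D,\,t_i\}}\ \text{for all }i\in\cR_t,\quad g(b)\le1\bigr\}.
\]
The allocator sees the sizes and an oracle estimate $\widehat U_t$ of $U_t$. It must choose $a_t\in\cA_t^0$, without knowing the future or the horizon $T$. The larger set $\cA_t^D$ undoes the last $D$ rounds of compression, and $\cA_t^{\full}:=\cA_t^{L-1}$ contains every allocation that fits. We write
\[
z_t=g(a_t)-\alpha,\qquad \Viol_T=B\Bigl[\sum_{t\le T}z_t\Bigr]_+ .
\]

\paragraph{Hindsight benchmarks.}
Define
\[
\OPT_T^D=\max\Bigl\{\sum_{t\le T}U_t(b_t):\ b_t\in\cA_t^D,\ \sum_{t\le T}g(b_t)\le\alpha T\Bigr\},
\qquad
\Reg_T^D=\E\Bigl[\OPT_T^D-\sum_{t\le T}U_t(a_t)\Bigr].
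\]
Then $\Reg_T^0$ is the global same-state regret of \citet{zong2026}.

Call an instance \emph{exogenous} if its items, including carried ones, and their utilities do not depend on the allocator's actions or random bits. On such an instance, the independent-state optimum $\OPT_T^{\ind}$ is the largest utility of a sequence that respects the capacity, the total budget $\alpha T$, and irreversibility along its own trajectory. Let $\Reg_T^{\ind}$ be the corresponding regret. Every allocation in such a sequence lies in $\cA_t^{\full}$, so
\begin{equation}\label{eq:dominate}
\Reg_T^{\ind}\le\Reg_T^{L-1}.
\end{equation}
Our upper bounds hold for the right side, and our lower bounds hold for the left side.

\section{Algorithms}\label{sec:alg}

\paragraph{Adaptive pricing.}
The main theorem concerns \textsc{MemPrice} as defined by \citet{zong2026}. Given $c>0$, it starts from $Q_1=0$ and sets
\[
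\eta_t=\frac c{\sqrt t},\qquad \lambda_t=\eta_tQ_t,\qquad
a_t\in\operatorname*{arg\,max}_{a\in\cA_t^0}\bigl\{\widehat U_t(a)-\lambda_tg(a)\bigr\},\qquad
Q_{t+1}=[Q_t+z_t]_+ .
\]
The rest of this section describes \textsc{MemRank}, which is used only in Theorem~\ref{thm:rank}.

\paragraph{Ranking layers once.}
When item $i$ arrives, \textsc{MemRank} stores its estimated utilities as scores $q_i^j$, with $q_i^0=0$. It takes the strictly increasing part of the upper concave envelope of the points $(s_i^j,q_i^j)$ and splits it at each of these points that lies on it. The pieces are the item's \emph{layers}. A layer $\ell$ has a size $|\ell|>0$ and a slope. Keeping the first $k$ layers means using the level at the right end of the $k$th layer. Keeping none means using the best-scoring level of size zero.

The layers of the current window are ranked by decreasing slope. Ties are broken by a fixed order of the items and then by position within the item. Every prefix of the ranking therefore defines an allocation. Let $P_t(\ell)$ be the total size of the layers ranked ahead of $\ell$ in round $t$, including discarded ones.

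\paragraph{One random cut per window.}
For $\theta\in(0,1]$, let $b_t(\theta)$ keep exactly the layers with
\begin{equation}\label{eq:cut}
P_t(\ell)+\theta|\ell|\le\alpha .
\end{equation}
The same $\theta$ is used throughout a window, so a discarded layer is never needed again. The rounding error in round $t$ is
\[
\xi_t(\theta)=g(b_t(\theta))-\int_0^1g(b_t(\theta'))\,d\theta' .
\]

\paragraph{Balancing across refreshes.}
With independent cuts these errors would add up like a random walk. Instead, each cut is the quantile of the accumulated error $Y$ in its own distribution $F$. Past overspending then leads to a stricter cut, while each cut remains uniformly distributed. The law $F$ is computed from stored sizes and scores. Each $\xi_t$ has at most one jump, so $F$ has at most $t+1$ atoms after $t$ rounds.

\begin{algorithm}[ht]
\caption{\textsc{MemRank}}
\begin{algorithmic}[1]
\STATE $Y\gets0$; $F\gets$ the distribution function of the constant $0$
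\FOR{each window $w$}
\STATE Draw $\theta_w$ uniformly from $(F(Y-),F(Y)]$
\FOR{each round $t$ of $w$}
\STATE Score the arriving items, rank their layers, and play $a_t=b_t(\theta_w)$
\ENDFOR
\STATE $Y\gets Y+\sum_{t\in w}\xi_t(\theta_w)$
\STATE $F\gets$ the distribution function of $F^{-1}(\theta)+\sum_{t\in w}\xi_t(\theta)$, for $\theta$ uniform on $(0,1]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We first recall the quantities in \eqref{eq:old}. They involve only the allocator's own feasible sets.

\begin{assumption}[Boundedness]\label{ass:bounded}
Almost surely, for every $t$, we have $0\le U_t\le\overline U$ on $\cA_t^0$ and $e_t:=\max_{a\in\cA_t^0}|\widehat U_t(a)-U_t(a)|\le\overline\epsilon$.
\end{assumption}

Put $\Lambda=\overline U/\alpha$ and $\cE_T=\sum_{t\le T}\E[e_t]$. The priced frontiers are
\[
\Phi_t^D(\lambda)=\max_{b\in\cA_t^D}\bigl\{U_t(b)-\lambda(g(b)-\alpha)\bigr\},\qquad \Phi_t=\Phi_t^0,
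\]
and the frontier gap is
\begin{equation}\label{eq:gap}
\Delta_T=\E\Bigl[\min_{\lambda\ge0}\sum_{t\le T}\delta_t(\lambda)\Bigr],
\qquad\text{where}\quad
\delta_t(\lambda)=\Phi_t(\lambda)-\min_{\mu\ge0}\Phi_t(\mu).
\end{equation}
The priced-frontier regularity of \citet{zong2026} asks that the quantity inside this expectation be almost surely at most a deterministic $o(T)$ sequence. Our $\Delta_T$ is at most that sequence.

To measure revival, let $m_{i,t}^k=u_{i,t}^k-u_{i,t}^{k-1}$ be the marginal utility of level $k$, and define
\[
\rho_t^D=\max_{b\in\cA_t^D}\ \sum_{i\in\cR_t}\sum_{k=1}^{b_i}
\Bigl(m_{i,t}^k-\min_{\max\{t-D,\,t_i\}\le\tau\le t}m_{i,\tau}^k\Bigr),
\qquad
\cV_T^D=\sum_{t\le T}\E[\rho_t^D],\qquad \cV_T=\cV_T^{L-1}.
\]
Always $\cV_T^0=0$. Also $\cV_T=0$ whenever marginal utilities are nonincreasing within each window. This includes constant utilities. It also includes $u_{i,t}^j=\phi_i(t)u_i^j$, where each item has its own arbitrary nonincreasing decay $\phi_i\ge0$, unknown to the allocator. In the lower bound of \citet{zong2026}, a worthless item becomes valuable in every window, and $\cV_T$ is linear in $T$.

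\begin{assumption}[Granularity $\sigma$]\label{ass:fine}
Every new item has raw size at most $\sigma$. Every carried item either has raw size at most $\sigma$, or has consecutive sizes at most $\sigma$ apart and, in each round, a utility that is a concave function of size.
\end{assumption}

The \emph{headroom} is $\gamma=1-\alpha-\sigma$. For the lower bounds, call an instance \emph{$\sigma$-admissible} if it is exogenous, satisfies Assumption~\ref{ass:fine}, and has all values $U_t(b)$ and $e_t$ in $[0,1]$. Our first result shows that excluding revival is not enough.

\begin{proposition}[Linear regret without headroom]\label{prop:threshold}
Let $\sigma\ge1-\alpha$ and $L\ge2$. For every deterministic allocator and every $T$, there is a $\sigma$-admissible instance with $\cE_T=\cV_T=0$ and $\sum_{t\le T}\delta_t(0)\le1$ on which
\[
\Reg_T^{\ind}\ge\frac{\lfloor\alpha T/L\rfloor}{4(\lceil1/\sigma\rceil+2)} .
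\]
If $\alpha\ge1/2$, the same holds for every randomized allocator.
\end{proposition}

Any positive headroom removes this obstruction.

\begin{theorem}[From same-state to independent-state regret]\label{thm:main}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:fine} hold with $\gamma>0$. For all $T\ge1$ and $D\ge0$:
\begin{enumerate}
\item[(a)] \textsc{MemPrice} satisfies
\begin{equation}\label{eq:main}
\Reg_T^D\le(D+1)\bigl(c\sqrt T+2\cE_T+\Delta_T\bigr)
+D\Bigl(\frac{\Lambda^2}{2c}\sqrt T+\frac{2\sigma}{\gamma}\Delta_T\Bigr)+\cV_T^D ,
\end{equation}
and $\Viol_T\le B\bigl(\frac{\overline U+2\overline\epsilon}{\alpha c}\sqrt T+1\bigr)$ almost surely.
\item[(b)] Every allocator satisfies
\[
\Reg_T^D\le(D+1)\bigl(\Reg_T^0+\overline U\bigr)
+D\Bigl(\frac\Lambda B\,\E[\Viol_T]+\frac{2\sigma}{\gamma}\Delta_T\Bigr)+\cV_T^D .
\]
\end{enumerate}
On exogenous instances, the bounds for $D=L-1$ apply to $\Reg_T^{\ind}$. For $D=0$, Assumption~\ref{ass:fine} and the condition $\gamma>0$ are not needed.
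\end{theorem}

Part (a) with $D=0$ is Theorem~1 of \citet{zong2026}, and the violation bound is theirs. Now fix $L$ and take $D=L-1$. With headroom and $\cV_T=o(T)$, their condition $\cE_T+\Delta_T=o(T)$ already makes \textsc{MemPrice} a no-regret allocator against independent-state hindsight. The comparator may even restore any item of the current window in any round. If the three quantities are $O(\sqrt T)$, so is the regret.

The proof has two steps. First, at a fixed price and without revival, a discarded detail is never worth more than it was when discarded. The comparator's advantage is therefore at most the priced value that the allocator gave up in the last $D$ rounds. Same-state regret accounts for the part given up voluntarily, but not for the part forced out by the capacity. Second, when the capacity forces out something worth its price, there is a higher price at which an optimal allocation still has occupancy above $1-\sigma=\alpha+\gamma$. Such a round contributes to the frontier gap, and $2\sigma/\gamma$ times this contribution covers the forced loss.

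For $D=L-1$, the coefficients of $\cV_T$, $\cE_T$ and $\Delta_T$ in \eqref{eq:main} are
\begin{equation}\label{eq:coeff}
1,\qquad 2L,\qquad L+2(L-1)\sigma/\gamma .
\end{equation}
The next theorem shows that no allocator does substantially better.

\begin{theorem}[Optimality of the coefficients]\label{thm:lower}
Fix $L\ge2$ and $\sigma>0$ with $\gamma>0$. Suppose that a possibly randomized allocator satisfies
\[
\E[\Viol_T]\le Bf(T),\qquad
\Reg_T^{\ind}\le C_V\cV_T+C_E\cE_T+C_\Delta\Delta_T+f(T)
\]
for all $T$ and all $\sigma$-admissible instances, where the constants are nonnegative and $f(T)=o(T)$. Then
\[
C_V\ge1,\qquad C_E\ge L,\qquad C_\Delta\ge\frac{L+1}2 .
\]
If $\sigma\le\alpha$, then also $C_\Delta\ge(L-1)\sigma/(2\gamma)$.
\end{theorem}

The condition $\sigma\le\alpha$ is automatic for $\alpha\ge1/2$, a range containing every target in the experiments of \citet{zong2026}. Under it, the coefficients \eqref{eq:coeff} are optimal within factors $1$, $2$ and $6$.

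The factor $L$ appears because $\cE_T$ and $\Delta_T$ stop counting an item once it is gone. It can be avoided when both are measured on $\cA_t^{\full}$. Let $\Delta_T^{\full}$ be defined by \eqref{eq:gap} with $\Phi_t^{L-1}$ in place of $\Phi_t$. For the stored scores $S(b)=\sum_iq_i^{b_i}$, let
\[
\cE_T^{\full}=\sum_{t\le T}\E\Bigl[\max_{b\in\cA_t^{\full}}|S(b)-U_t(b)|\Bigr].
\]
This error includes any change in an item's utility after it was scored.

\begin{theorem}[A horizon-free guarantee]\label{thm:rank}
Suppose that the instance and the stored scores are exogenous, and that every layer has size at most $\sigma\le1-\alpha$. Then \textsc{MemRank} satisfies $a_t\in\cA_t^0$ and $\E[g(a_t)]\le\alpha$ in every round. For every $T$,
\[
\Reg_T^{\ind}\le\Reg_T^{L-1}\le2\cE_T^{\full}+\Delta_T^{\full},
\qquad
\Viol_T\le\sigma LB\quad\text{almost surely}.
\]
\end{theorem}

The condition on layers holds whenever all raw sizes are at most $\sigma$. With constant utilities, an exact oracle and a common shadow price, the regret is at most zero. For even $L$ and $\sigma\le2\alpha$, no allocator with this regret guarantee has an almost sure violation bound below $\sigma LB/4$ (Appendix~\ref{app:rank}). Theorems~\ref{thm:main} and~\ref{thm:rank} use different error and gap terms, so they complement each other. The first tolerates arbitrary decay, and the second suits stable utilities.

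\section{Conclusions}

The same-state guarantee of \textsc{MemPrice} extends to hindsight with its own memory, provided that items are smaller than the gap between capacity and target. The costs are a factor proportional to the refresh period and an additive charge for rising utilities. Both costs are necessary. The threshold also suggests a design rule: split retrieved context into chunks smaller than $(1-\alpha)B$.

Several limitations remain. We assume additive utilities and fixed sizes, and the independent-state interpretation requires exogenous items. Sublinear bounds still require a sublinear frontier gap. We do not claim that the $\sqrt T$ terms in \eqref{eq:main} are optimal. For $\alpha<1/2$, we prove sharpness of the threshold only for deterministic allocators. We report no experiments.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Pricing and pacing.}
Virtual queues and dual descent are standard tools for long-run constraints \citep{neely2010,balseiro2023}. The drift calculation in Appendix~\ref{app:main} is that of \citet{zong2026}, except that we retain its terminal term. \citet{stradi2025} compete with policies that follow a spending plan. They observe that for deterministic inputs this reduces to a linear program in each round, which is also the program that \textsc{MemRank} rounds. \citet{braverman2025,braverman2026} allow the comparator to deviate from a plan. The latter paper obtains horizon-free regret against a finite class of paced experts under fractional play, with an additional term of order $\sqrt T$ when actions are sampled. In these models the learner and the comparator choose from the same options.

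\paragraph{Irreversible decisions.}
Online knapsack with removal was introduced by \citet{iwama2002}. Extra capacity, buffers and size bounds are known to improve its competitive ratio \citep{iwama2010,han2019,fotakis2026}. Keeping the densest items comes from this literature, and the decomposition into layers is the classical relaxation of multiple-choice knapsack \citep{sinha1979}. Headroom plays a role similar to extra capacity, but here the allocator and the comparator have the same capacity. Lemma~\ref{lem:telescope} bounds a difference between trajectories by one-step losses along the learner's trajectory, in the spirit of the performance difference lemma \citep{kakade2002}.

\paragraph{Balanced rounding.}
\citet{naor2023} round a stream of fractions online while preserving marginals and keeping prefix sums accurate. In \textsc{MemRank}, one random variable must serve a whole window and is drawn before that window's fractions are known. We adapt the idea of pairing each new column of a matrix with the partial row sums in opposite order, which comes from the literature on balancing row sums \citep{hsu1984,coffman1984}.

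\section{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}

\paragraph{Conventions for the lower bounds.}
As in the construction of \citet{zong2026}, every level other than raw has size and utility zero, so an item is either kept or deleted. Unspecified arrivals have size and utility zero. Every window, including the first, may have a carried context. \emph{Ballast} of size $h\le1$ means at most $\lceil1/\sigma\rceil$ items, each of positive size at most $\sigma$, with total size $h$.

We use one fact repeatedly. If $b$ is a random element of $\cA_t^0$ with $\E[g(b)]\le\alpha$, then $\Phi_t(\mu)\ge\E[U_t(b)]$ for all $\mu\ge0$. Therefore
\begin{equation}\label{eq:lottery}
\delta_t(0)\le\max_{a\in\cA_t^0}U_t(a)-\E[U_t(b)] .
\end{equation}
In particular, $\delta_t(0)=0$ if the available items of positive utility have total size at most $\alpha$.

\paragraph{An overflowing window.}
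We describe the construction in a form that also serves Theorem~\ref{thm:lower}. Put
\[
s_1=\min\{\sigma,1-\alpha\},\qquad s_2=\min\{s_1,\alpha\},\qquad
\gamma_+=1-\alpha-s_1,\qquad v=\frac1{L(\lceil1/\sigma\rceil+2)} .
\]
Assume $\gamma_+<s_2$ and choose $0<\zeta<s_2-\gamma_+$. The first $W=\lfloor\alpha T/L\rfloor$ windows are \emph{active}, and all later utilities are zero. An active window contains:
\begin{itemize}
\item ballast of size $\alpha-s_2$, each piece having utility $Lv$ in every round;
\item a \emph{stub} of size $\gamma_++\zeta$, with utility $Lv$ in the first round and zero afterwards;
\item candidates $1$ and $2$, of sizes $s_1$ and $s_2$. Both have utility $v$ in the first round. Afterwards one of them, the \emph{survivor}, keeps utility $v$ and the other has utility zero.
\end{itemize}
Candidate $1$ is the first new item, and the other items are carried. The total size is $1+\zeta$, so the carried size is less than $1$. Every item has size at most $\sigma$, and the total utility is at most $1$. The oracle is exact and no utility rises within a window. Hence the instance is $\sigma$-admissible and $\cE_T=\cV_T=0$.

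\paragraph{Utilities.}
Let $A$ be the total utility of the ballast and the stub over an active window. Hindsight deletes only the other candidate and earns $A+Lv$. This fits because $\zeta<s_2\le s_1$. It keeps nothing in later windows, so its total occupancy is at most $WL\le\alpha T$.

The allocator must delete something in the first round. If it deletes ballast or the stub, it earns at most $A-Lv+(L+1)v=A+v$ in the window. Otherwise it deletes a candidate. It then earns at most $A+Lv$ if it kept the survivor, and at most $A+v$ if it did not.

\paragraph{Choice of the survivor.}
If $s_1=s_2$, choose the survivors independently and uniformly. Each is independent of the allocator's first decision in its window. By averaging, for any randomized allocator some fixed choice of survivors gives
\begin{equation}\label{eq:overflow-regret}
\Reg_T^{\ind}\ge W(L-1)v/2 .
\end{equation}
If $s_1>s_2$, suppose that the allocator is deterministic. Let candidate $2$ survive if the allocator keeps candidate $1$ in the first round, and let candidate $1$ survive otherwise. Simulating the allocator turns this rule into a fixed instance. The allocator earns at most $A+v$ per active window, so \eqref{eq:overflow-regret} holds again.

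\paragraph{The frontier gap.}
In the first round of an active window, every item has utility at least $v$ and one must be omitted. So the ballast, the stub and candidate $2$ form a utility-maximizing allocation. Its size is $\alpha+\gamma_++\zeta$. Dropping candidate $2$ with probability $(\gamma_++\zeta)/s_2$ lowers the mean size to $\alpha$. In later rounds, under either choice of survivors, the available items of positive utility have total size at most $(\alpha-s_2)+s_2=\alpha$. By \eqref{eq:lottery}, on every execution,
\begin{equation}\label{eq:overflow-gap}
\sum_{t\le T}\delta_t(0)\le Wv\,\frac{\gamma_++\zeta}{s_2}.
\end{equation}

Now let $\sigma\ge1-\alpha$. Then $\gamma_+=0$, and a small $\zeta$ makes \eqref{eq:overflow-gap} at most $1$. We have $s_1=s_2$ exactly when $\alpha\ge1/2$. Since $(L-1)/L\ge1/2$, inequality \eqref{eq:overflow-regret} gives the stated bound. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

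We argue on a fixed execution and take expectations at the end. For a price $\lambda\ge0$, write $\pi_{i,t}(j)=u_{i,t}^j-\lambda s_i^j$. The priced value given up in round $t$ is
\[
d_t(\lambda)=\sum_{i\in\cR_t}d_{i,t},\qquad
d_{i,t}=\max_{j\le x_{i,t}}\pi_{i,t}(j)-\pi_{i,t}(a_{i,t})\ge0 .
\]
Let $\overline\Phi_t(\lambda)=\max_{b\le x_t}\{U_t(b)-\lambda(g(b)-\alpha)\}$ be the frontier with the capacity constraint removed. This maximum separates over items, so
\begin{equation}\label{eq:split}
d_t(\lambda)=\bigl[\Phi_t(\lambda)-U_t(a_t)+\lambda z_t\bigr]+\bigl[\overline\Phi_t(\lambda)-\Phi_t(\lambda)\bigr].
\end{equation}

\paragraph{The value of undoing compression.}

\begin{lemma}\label{lem:telescope}
For every allocator, every $\lambda\ge0$ and every $t$,
\[
\Phi_t^D(\lambda)\le\Phi_t(\lambda)+\rho_t^D+\sum_{\tau=\max\{1,t-D\}}^{t-1}d_\tau(\lambda).
\]
\end{lemma}

\begin{proof}
Fix $b\in\cA_t^D$ and an item $i\in\cR_t$. Let $\tau_i=\max\{t-D,t_i\}$, and let $j_\tau=\min\{b_i,x_{i,\tau}\}$ for $\tau_i\le\tau\le t$. This sequence is nonincreasing and starts at $b_i$.

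If $j_{\tau+1}<j_\tau$, then $j_{\tau+1}=x_{i,\tau+1}=a_{i,\tau}$. Since $j_\tau\le x_{i,\tau}$, it follows that $\pi_{i,\tau}(j_\tau)-\pi_{i,\tau}(j_{\tau+1})\le d_{i,\tau}$. This inequality also holds when $j_{\tau+1}=j_\tau$. Sizes do not change between rounds $\tau$ and $t$, so
\[
\pi_{i,t}(j_\tau)-\pi_{i,t}(j_{\tau+1})\le d_{i,\tau}+\sum_{k=j_{\tau+1}+1}^{j_\tau}\bigl(m_{i,t}^k-m_{i,\tau}^k\bigr).
\]
For different $\tau$, the ranges of $k$ are disjoint subsets of $\{1,\dots,b_i\}$. Summing over $\tau$ gives
\[
\pi_{i,t}(b_i)\le\pi_{i,t}(\min\{b_i,x_{i,t}\})+\sum_{\tau=\tau_i}^{t-1}d_{i,\tau}
+\sum_{k=1}^{b_i}\Bigl(m_{i,t}^k-\min_{\tau_i\le\tau\le t}m_{i,\tau}^k\Bigr),
\]
where we used that each term of the last sum is nonnegative. The coordinatewise minimum of $b$ and $x_t$ has occupancy at most $g(b)\le1$, so it belongs to $\cA_t^0$. Sum over $i$, add $\lambda\alpha$, and maximize over $b$.
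\end{proof}

\paragraph{Charging forced losses to the frontier gap.}

\begin{lemma}\label{lem:headroom}
Under Assumption~\ref{ass:fine} with $\gamma>0$, for every allocator, every $\lambda\ge0$ and every $t$,
\[
\overline\Phi_t(\lambda)-\Phi_t(\lambda)\le\frac{2\sigma}\gamma\,\delta_t(\lambda).
\]
\end{lemma}

\begin{proof}
Let $M(\mu)$ be the set of allocations attaining $\overline\Phi_t(\mu)$. It is the product, over items, of the sets of levels $j\le x_{i,t}$ that maximize $u_{i,t}^j-\mu s_i^j$. In each of these sets, successive levels differ in size by at most $\sigma$. This is clear for an item of raw size at most $\sigma$. For a concave item, it holds because every level between two maximizers is a maximizer.

If $M(\lambda)$ contains an allocation with $g\le1$, the left side is zero and we are done. Otherwise consider the prices $\mu\ge\lambda$ for which $M(\mu)$ contains such an allocation. This set is a finite union of closed sets. It contains all large $\mu$, since maximizers then have size zero. Let $\mu_0>\lambda$ be its minimum. For $\lambda\le\mu<\mu_0$, all maximizers have $g>1$. By finiteness and continuity, $M(\mu_0)$ therefore also contains an allocation with $g>1$.

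Move within $M(\mu_0)$ from an allocation with $g\le1$ to one with $g>1$, at each step changing one item to a neighboring maximizing level. Each step changes $g$ by at most $\sigma$. Just before $g$ first exceeds $1$, we have an allocation $b\in M(\mu_0)$ with $1-\sigma<g(b)\le1$.

This $b$ is feasible, so $\Phi_t(\mu_0)=\overline\Phi_t(\mu_0)$. Evaluating $b$ at price $\lambda$ gives
\begin{equation}\label{eq:below}
\Phi_t(\lambda)\ge\Phi_t(\mu_0)+(\mu_0-\lambda)(g(b)-\alpha)\ge\Phi_t(\mu_0)+\gamma(\mu_0-\lambda).
\end{equation}
In particular, $\delta_t(\lambda)\ge\gamma(\mu_0-\lambda)$.

The state $x_t$ consists of one new item together with either the previous allocation or the carried context. So every allocation below $x_t$ has $g-\alpha\le1+\sigma-\alpha=\gamma+2\sigma$, and
\[
\overline\Phi_t(\lambda)\le\overline\Phi_t(\mu_0)+(\gamma+2\sigma)(\mu_0-\lambda).
\]
Subtracting \eqref{eq:below} yields $\overline\Phi_t(\lambda)-\Phi_t(\lambda)\le2\sigma(\mu_0-\lambda)\le(2\sigma/\gamma)\delta_t(\lambda)$.
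\end{proof}

\paragraph{A comparison for every allocator.}
All sums below run over $t\le T$. Deleting everything shows that $\Phi_t(\lambda)\ge\alpha\lambda$, and $\Phi_t(0)\le\overline U$. Hence $\sum_t\Phi_t$ has a minimizer $\lambda^\star\in[0,\Lambda]$. Put
\[
\Delta=\sum_t\delta_t(\lambda^\star),\qquad X=\sum_t\Phi_t(\lambda^\star)-\sum_tU_t(a_t).
\]
The price $\lambda^\star$ also minimizes $\sum_t\delta_t$, so $\E[\Delta]=\Delta_T$.

The comparator's budget gives $\OPT_T^D\le\sum_t\Phi_t^D(\lambda^\star)$. When Lemma~\ref{lem:telescope} is summed over $t$, each nonnegative term $d_\tau$ occurs at most $D$ times. By \eqref{eq:split} and Lemma~\ref{lem:headroom},
\[
\sum_td_t(\lambda^\star)\le X+\lambda^\star\sum_tz_t+\frac{2\sigma}\gamma\Delta .
\]
Therefore
\begin{equation}\label{eq:master}
\OPT_T^D-\sum_tU_t(a_t)\le X+D\Bigl(X+\lambda^\star\sum_tz_t+\frac{2\sigma}\gamma\Delta\Bigr)+\sum_t\rho_t^D .
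\end{equation}
For $D=0$ neither lemma is needed.

\paragraph{Part (a): regret.}
\textsc{MemPrice} maximizes the estimated priced objective, so $U_t(a_t)-\lambda_tz_t\ge\Phi_t(\lambda_t)-2e_t$. Also $\Phi_t(\lambda^\star)-\Phi_t(\lambda_t)\le\delta_t(\lambda^\star)$. Thus
\begin{equation}\label{eq:X}
X\le\Delta+2\sum_te_t-\sum_t\lambda_tz_t .
\end{equation}
Since $|z_t|\le1$, we have $Q_{t+1}^2\le Q_t^2+2Q_tz_t+1$. The step sizes decrease and $Q_1=0$, so
\[
-\sum_t\lambda_tz_t\le\sum_t\frac{\eta_t}2\bigl(Q_t^2-Q_{t+1}^2+1\bigr)\le c\sqrt T-\frac{\eta_T}2Q_{T+1}^2 .
\]
The queue recursion also gives $\sum_tz_t\le Q_{T+1}$, and
\[
\lambda^\star Q_{T+1}-\frac{\eta_T}2Q_{T+1}^2\le\frac{(\lambda^\star)^2}{2\eta_T}\le\frac{\Lambda^2}{2c}\sqrt T .
\]
Together with \eqref{eq:X}, these inequalities show that
\[
X\le c\sqrt T+2\sum_te_t+\Delta,\qquad
X+\lambda^\star\sum_tz_t\le c\sqrt T+2\sum_te_t+\Delta+\frac{\Lambda^2}{2c}\sqrt T .
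\]
Substituting in \eqref{eq:master} and taking expectations proves \eqref{eq:main}.

\paragraph{Part (a): occupancy.}
We recall the argument of \citet{zong2026}. Comparing $a_t$ with deleting everything gives $\lambda_tg(a_t)\le\overline U+2\overline\epsilon$. So the queue does not grow when $Q_t>\Theta_t:=(\overline U+2\overline\epsilon)\sqrt t/(\alpha c)$, and otherwise it grows by at most $1$. As $\Theta_t$ increases, induction gives $Q_{T+1}\le\Theta_T+1$. Finally, $\Viol_T\le BQ_{T+1}$.

\paragraph{Part (b).}
By linear programming duality, $\sum_t\Phi_t(\lambda^\star)$ is the largest expected utility obtainable by choosing a distribution on each $\cA_t^0$, subject to total expected occupancy at most $\alpha T$. This program has $T+1$ constraints besides nonnegativity. A basic optimal solution has at most $T+1$ positive weights, so it randomizes in at most one round. Deleting everything in that round leaves a sequence feasible for $\OPT_T^0$ and loses at most $\overline U$. Hence
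\[
X\le\OPT_T^0-\sum_tU_t(a_t)+\overline U .
\]
Also $\lambda^\star\sum_tz_t\le\Lambda\Viol_T/B$. Substitute both bounds in \eqref{eq:master} and take expectations. The assertion about $\Reg_T^{\ind}$ follows from \eqref{eq:dominate}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We keep the conventions of Appendix~\ref{app:threshold} and put $s_0=\min\{\sigma,\alpha,1-\alpha\}$.

\paragraph{Revival and estimation error.}
Fix an integer $n\ge L$, and let $s=s_0/n$ and $T=WL$. Each window carries ballast of size $\alpha-s$, whose pieces have utility equal to their size. It also carries $n$ candidates of size $s$. One candidate, drawn uniformly and independently for each window, is the \emph{target}. The other candidates have utility zero. We use two versions.
\begin{itemize}
\item[(V)] The target has utility zero in the first round of its window and $s$ afterwards. The oracle is exact. Then $\cE_T=0$ and $\cV_T=W(L-1)s$.
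\item[(E)] The target has utility $s$ throughout its window. The oracle reports zero for it in the first round and is otherwise exact. Then $\cE_T=Ws$ and $\cV_T=0$.
\end{itemize}
Both versions are $\sigma$-admissible. The ballast and the target have total size $\alpha$, so $\Delta_T=0$ and hindsight can keep them throughout. Per window it earns $L(\alpha-s)+(L-1)s$ in (V), and $L(\alpha-s)+Ls$ in (E).

Let $K$ be the number of candidates that the allocator keeps in the first round of window $w$. The candidates are indistinguishable at that point, so the target is kept with probability $\E[K]/n$. With $\mu=L/n\le1$,
\begin{align*}
\E\sum_{t\in w}\bigl[U_t(a_t)-\mu z_t\bigr]
&\le L(1-\mu)(\alpha-s)+L\mu\alpha+\frac{Ls}n\E[K]-\mu s\,\E[K]\\
&=L(\alpha-s)+\frac{L^2s}n .
\end{align*}
Moreover $\mu\,\E\sum_{t\le T}z_t\le f(T)$. Averaging the assumed regret bound over the targets gives
\[
C_VW(L-1)s\ge Ws\Bigl(L-1-\frac{L^2}n\Bigr)-2f(T),\qquad
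C_EWs\ge Ws\Bigl(L-\frac{L^2}n\Bigr)-2f(T).
\]
Let $W\to\infty$ and then $n\to\infty$. This yields $C_V\ge1$ and $C_E\ge L$.

\paragraph{The factor $L$ on the frontier gap.}
Let $s=s_0/L$ and $v=2/(L+3)$, so that $1-v=v(L+1)/2$. Let $T=2N$, where $N$ is a multiple of $L$. During the first $N$ rounds, each window carries ballast of size $\alpha$ with utility equal to size. Each new item in these rounds has size $s$ and constant utility $vs$. All utilities in the last $N$ rounds are zero. The oracle is exact, so $\cE_T=\cV_T=0$.

Hindsight keeps everything in the first half and nothing in the second. This is feasible because $\alpha+Ls\le\min\{1,2\alpha\}$. It earns $\alpha N+vsN(L+1)/2$.

For $t\le N$, the allocator earns at most $\alpha+z_t-(1-v)[z_t]_+$. Put $P=\E\sum_{t\le N}[z_t]_+$. The violation bound at time $N$ gives
\[
\Reg_T^{\ind}\ge vsN\frac{L+1}2+(1-v)P-f(N)=\frac{L+1}2\,v(sN+P)-f(N).
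\]
The items available in round $t\le N$ have total size at most $\alpha+s+[z_{t-1}]_+$, where $z_0=0$, and they all fit. Keep the available ballast, and keep all the other available items with the largest probability that leaves mean occupancy at most $\alpha$. By \eqref{eq:lottery}, $\delta_t(0)\le v(s+[z_{t-1}]_+)$. For $t>N$ we have $\delta_t(0)=0$. Thus $\Delta_T\le v(sN+P)$, and
\[
\Bigl(\frac{L+1}2-C_\Delta\Bigr)v(sN+P)\le f(N)+f(2N).
\]
Since $P\ge0$, letting $N\to\infty$ gives $C_\Delta\ge(L+1)/2$.

\paragraph{The dependence on headroom.}
Let $\sigma\le\alpha$. If $\gamma\ge\sigma$, the preceding bound already implies the claim. If $\gamma<\sigma$, use the construction of Appendix~\ref{app:threshold}, in which now $s_1=s_2=\sigma$ and $\gamma_+=\gamma$. With $W$ and $v$ as defined there, \eqref{eq:overflow-regret} and \eqref{eq:overflow-gap} give
\[
\frac{W(L-1)v}2\le C_\Delta Wv\,\frac{\gamma+\zeta}\sigma+f(T).
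\]
Let $T\to\infty$ and then $\zeta\to0$ to obtain $C_\Delta\ge(L-1)\sigma/(2\gamma)$. \qed

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Condition on the instance and the stored scores. The rankings and the functions $b_t(\cdot)$ and $\xi_t(\cdot)$ are then deterministic.

\paragraph{Feasibility.}
If $\ell$ satisfies \eqref{eq:cut} and $\ell'$ is ranked ahead of it, then $P_t(\ell')+\theta|\ell'|\le P_t(\ell)\le\alpha$. So the kept layers form a prefix and define an allocation. If $\ell$ is the last kept layer, the occupancy is $P_t(\ell)+|\ell|\le\alpha+\sigma\le1$. Within a window, $P_t(\ell)$ is nondecreasing in $t$ and the cut is fixed. A discarded layer therefore stays discarded, and $a_t\in\cA_t^0$.

Only a layer with $P_t(\ell)<\alpha<P_t(\ell)+|\ell|$ can depend on $\theta$, and there is at most one such layer. Hence $\xi_t$ is a nonincreasing step function with at most one jump, of height at most $\sigma$. Its integral is zero.

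\paragraph{Each cut is uniform.}
Let $Y_w$ and $F_w$ be the values of $Y$ and $F$ at the start of window $w$, and let $F_w^{-1}(\theta)=\min\{y:F_w(y)\ge\theta\}$. We show by induction that $F_w$ is the distribution function of $Y_w$ and has finite support. This holds for $w=1$.

Suppose it holds for $w$. As $y$ ranges over the support, the intervals $(F_w(y-),F_w(y)]$ partition $(0,1]$, and each has length $\Pr(Y_w=y)$. So $\theta_w$ is uniform on $(0,1]$ and $Y_w=F_w^{-1}(\theta_w)$. It follows that
\[
Y_{w+1}=F_w^{-1}(\theta_w)+\sum_{t\in w}\xi_t(\theta_w)
\]
takes finitely many values and has distribution function $F_{w+1}$.

\paragraph{Regret.}
Since the cut is uniform, the expected size kept from layer $\ell$ in round $t$ is $\min\{|\ell|,[\alpha-P_t(\ell)]_+\}$. This is the fractional greedy packing with budget $\alpha$. In particular, $\E[g(a_t)]\le\alpha$.

By linear programming duality, there is a random allocation $b\in\cA_t^{\full}$ with
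\[
\E[g(b)]\le\alpha,\qquad \E[U_t(b)]=\min_{\mu\ge0}\Phi_t^{L-1}(\mu).
\]
Extend the increasing part of each item's envelope to the right by a constant. By Jensen's inequality, the item's expected score under $b$ is at most this concave function at its expected size. The greedy packing maximizes the sum of these functions subject to total size at most $\alpha$. Hence $\E[S(a_t)]\ge\E[S(b)]$. Both allocations lie in $\cA_t^{\full}$, so
\[
\E[U_t(a_t)]\ge\min_{\mu\ge0}\Phi_t^{L-1}(\mu)-2\max_{b'\in\cA_t^{\full}}|S(b')-U_t(b')| .
\]
Sum over $t$, subtract from $\OPT_T^{L-1}\le\min_{\lambda\ge0}\sum_{t\le T}\Phi_t^{L-1}(\lambda)$, and average over the instance and scores. This proves the regret bound.

\paragraph{Cumulative occupancy.}
Call $\sup h-\inf h$ the oscillation of a function $h$ on $(0,1]$. We show by induction that $F_w^{-1}$ has integral zero and oscillation at most $\sigma L$. This holds for $w=1$. For a round $t$ in window $w$, let
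\[
h_t(\theta)=F_w^{-1}(\theta)+\sum_{\tau\in w,\ \tau\le t}\xi_\tau(\theta).
\]
Between any two arguments $\theta<\theta'$, the first term changes by an amount in $[0,\sigma L]$, and the second by an amount in $[-\sigma L,0]$. So $h_t$ has oscillation at most $\sigma L$, and its integral is zero. For the last round $t$ of the window, $F_{w+1}^{-1}$ is the increasing rearrangement of $h_t$. This completes the induction.

A function with integral zero is bounded above by its oscillation. Since $\int_0^1g(b_\tau(\theta))\,d\theta\le\alpha$ for all $\tau$, we obtain, for $T$ in window $w$,
\[
\sum_{\tau\le T}z_\tau\le h_T(\theta_w)\le\sigma L .
\]
Thus $\Viol_T\le\sigma LB$. \qed

\paragraph{The order of the violation is optimal.}
Let $L$ be even and $\sigma\le\min\{2\alpha,1-\alpha\}$. Consider one window with an exact oracle. It carries a candidate of size $\sigma$ and constant utility $v>0$, and ballast of size $\alpha-\sigma/2$ whose pieces have constant utility $Lv$. All rounds have the same full frontier, so $\cE_L^{\full}=\Delta_L^{\full}=0$.

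Let $A$ be the total utility of the ballast over the window. Hindsight keeps the ballast throughout and the candidate for $L/2$ rounds, and earns $A+Lv/2$. An allocator with $\Reg_L^{\ind}\le0$ must earn at least this much with positive probability. Deleting any ballast limits its utility to $A$. On that event it therefore keeps all the ballast, and by irreversibility it keeps the candidate during the first $L/2$ rounds. Then $\Viol_{L/2}\ge\sigma LB/4$.

\end{document}
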